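\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of Global and Superlinear Convergence\\ for the SQP Algorithm of Guo, Bai and Jian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo, Bai and Jian gave a sequential quadratic programming (SQP) algorithm for general nonlinear programs that starts from an arbitrary point and converges globally and superlinearly without strict complementarity. This paper gives a short, self-contained proof of their theorem, for the same algorithm and under the same assumptions. One estimate for the line search yields global convergence. It also shows, before any second-order condition is used, that the iterates become feasible for the auxiliary problem. A second estimate, for the quadratic subproblem, yields both the convergence of the whole sequence and its rate. The proof remains valid when the strong second-order sufficient condition is replaced by the ordinary one. Finally, an example shows that the bound $\alpha<1/2$ on the line search parameter, which the original proof also uses, is necessary.
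\end{abstract}

\section{Introduction}

Let $f_0,\dots,f_m:\mathbb R^n\to\mathbb R$ be smooth functions with gradients $g_i=\nabla f_i$. The problem under study is
\begin{equation}\label{P}
\min\ f_0(x)\quad\text{s.t.}\quad f_i(x)\le0,\ i\in I_1,\qquad f_i(x)=0,\ i\in I_2,
\end{equation}
where $I_1$ and $I_2$ partition $I=\{1,\dots,m\}$. Mayne and Polak \cite{MP} showed that, for a sufficiently large parameter $c$, one may work instead with
\begin{equation}\label{Pc}
\min\ F_c(x):=f_0(x)-c\sum_{i\in I_2}f_i(x)\quad\text{s.t.}\quad f_i(x)\le0,\ i\in I.
\end{equation}
This opens problem \eqref{P} to feasible SQP methods such as those of Panier and Tits \cite{PT87,PT93}.

Guo, Bai and Jian \cite{GBJ} built on this reduction an algorithm that needs no feasible starting point. A closely related algorithm for inequality constraints appears in \cite{JGTB}. The main result of \cite{GBJ} says that all accumulation points are KKT points of \eqref{P}, and that the convergence is superlinear under the strong second-order sufficient condition and a condition of Dennis--Mor\'e type. To our knowledge, the proof in \cite{GBJ} is the only one available. It fixes active sets along subsequences, and it analyzes the unit step at possibly infeasible iterates, treating three classes of constraints separately. It refers to other works for five steps:
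the equivalence of \eqref{P} and \eqref{Pc}, the stabilization of $c$, the vanishing of the search directions, the convergence of the whole sequence (for which see \cite{JTHZ}), and the rate itself.

We prove the whole result, these five steps included, from Taylor's formula, compactness and the KKT conditions of a convex quadratic program. The simplifications are the following.
\begin{itemize}
\item Linear independence enters through a single inequality (Lemma \ref{lem:li}). It controls the parameter $c$, the linear systems and the multipliers, so no active set has to be fixed.
\item Each line search is analyzed by one inequality that holds for all constraints, active or not.
\item Feasibility for \eqref{Pc} is proved \emph{before} the unit step is studied, whereas \cite{GBJ} deduces it from the unit step. The local analysis therefore contains no infeasibility terms.
\item One estimate (Lemma \ref{lem:key}) gives the convergence of the whole sequence and the superlinear rate. No theorem on isolated KKT points or on the rate of SQP methods is needed.
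\end{itemize}

Several of the ideas are known. Measuring progress first by the constraint violation and then by the objective is the principle of phase I--phase II methods \cite{PTM}. The unit step is tested by expanding the Lagrangian, as in \cite{PT87,GBJ}. Lemma \ref{lem:key} is a direct form of the stability and error bound arguments of Bonnans \cite{B} and of Fern\'andez, Izmailov and Solodov \cite{FIS}, and its proof contains the Finsler--Debreu argument \cite{D}. The rate theorems of \cite{FIS} and their extensions \cite{S,WWH} already use only the ordinary second-order condition. They concern full-step sequences whose convergence is assumed.

Section \ref{s2} recalls the algorithm and estimates one iteration. Sections \ref{s3} and \ref{s4} prove global and superlinear convergence. Section \ref{s5} contains the example on $\alpha$, and Section \ref{s6} concludes.

We write $f=(f_i)_{i\in I}$, and $N(x)$ is the matrix with columns $g_i(x)$, $i\in I$. Further,
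\begin{gather*}
\varphi(x)=\max\{0,f_1(x),\dots,f_m(x)\},\qquad
\bar f_i(x)=\begin{cases}f_i(x),&f_i(x)\le0,\\ f_i(x)-\varphi(x),&f_i(x)>0,\end{cases}\\
I^-(x)=\{i\in I:f_i(x)\le0\},\qquad I(x)=\{i\in I_1:\bar f_i(x)=0\}\cup I_2 .
\end{gather*}
Thus $\bar f_i\le0$ and $0\le f_i-\bar f_i\le\varphi$. The feasible set of \eqref{Pc} is $\Omega^+=\{x:\varphi(x)=0\}$, and its Lagrangian is $L_c(x,\lambda)=F_c(x)+\lambda^Tf(x)$. In $\mathbb R^m$, $\mathbf 1$ is the vector of ones and $\chi$ is the indicator vector of $I_2$.

\section{Description of algorithm}\label{s2}

The first assumption is in force throughout the paper. All assumptions are numbered as in \cite{GBJ}.

\begin{assumption}\label{A1}
The functions $f_0,\dots,f_m$ are of class $C^1$. For every $x\in\mathbb R^n$, the vectors $g_i(x)$, $i\in I(x)$, are linearly independent.
\end{assumption}

Fix $p>0$. Let $D(x)$ be the diagonal matrix with entries $|\bar f_i(x)|^p$ for $i\in I_1$ and $0$ for $i\in I_2$. The parameter $c$ is governed by the multiplier estimate
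\[
\pi(x)=-\big(N(x)^TN(x)+D(x)\big)^{-1}N(x)^Tg_0(x).
\]

\begin{lemma}\label{lem:li}
For every compact $X\subset\mathbb R^n$ and every $\omega>0$ there is $\kappa>0$ such that
\[
\|N(x)v\|^2+\sum_{i\in I_1}|\bar f_i(x)|^\omega v_i^2\ge\kappa\|v\|^2\qquad(x\in X,\ v\in\mathbb R^m).
\]
The map $\pi$ is well defined, bounded on bounded sets, and continuous at every point of $\Omega^+$.
\end{lemma}

\begin{proof}
The function $|\bar f_i|$ is continuous where $f_i\ne0$ and vanishes where $f_i=0$, so it is lower semicontinuous. Hence the left side attains its minimum over $x\in X$, $\|v\|=1$. If the minimum were zero, a unit vector $v$ supported on $I(x)$ would satisfy $N(x)v=0$, contrary to Assumption \ref{A1}. The claims about $\pi$ follow with $\omega=p$, because $|f_i-\bar f_i|\le\varphi$ makes $\bar f_i$ continuous at the points of $\Omega^+$.
\end{proof}

Iteration $k$ uses a point $x=x^k$, a parameter $c_k$ and a symmetric positive definite matrix $H=H_k$. We omit the index $k$ when possible and write $F=F_{c_k}$. Functions without an argument are evaluated at $x^k$, and $\varphi_k=\varphi(x^k)$. The main direction $d_0$ solves
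\begin{equation}\label{QP}
\min_v\ \nabla F^Tv+\tfrac12v^THv\quad\text{s.t.}\quad\bar f+N^Tv\le0 .
\end{equation}
This program is strictly convex, and $v=0$ is feasible. So $d_0$ exists, is unique, and has a multiplier $\lambda$ with
\begin{equation}\label{KKT}
\nabla F+Hd_0+N\lambda=0,\qquad \ell:=\bar f+N^Td_0\le0,\qquad\lambda\ge0,\qquad\lambda_i\ell_i=0\quad(i\in I).
\end{equation}
Put
\[
\mu=\lambda-c_k\chi,\quad r=\|d_0\|+\varphi^\sigma,\quad Q_i=|\bar f_i|\,(|\ell_i|+\|d_0\|),\quad Q=\operatorname{diag}(Q_i),\quad
\Gamma=\begin{pmatrix}H&N\\N^T&-Q\end{pmatrix}.
\]
Two further directions are defined by
\begin{equation}\label{SLE}
\Gamma\binom{d_1}{h_1}=\binom{0}{-r\mathbf 1},\qquad
\Gamma\binom{d_2}{h_2}=\binom{0}{-(\|d_0\|^\tau+\varphi^\sigma)\mathbf 1-\big(f(x+d_0)-f-N^Td_0\big)}.
\end{equation}
Finally, $\hat d=(1-\beta)d_0+\beta d_1$, where $\beta$ is the largest number in $[0,1]$ for which
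\begin{equation}\label{beta}
\nabla F^T\hat d\le\theta\nabla F^Td_0+\varphi^\theta .
\end{equation}

\begin{algorithm}[Guo, Bai and Jian \cite{GBJ}]\label{alg}
Choose $p,\epsilon,\gamma,\gamma_0,c_{-1}>0$, $\rho>1$, $0<\theta<\sigma<1$, $\eta,\alpha,\hat\alpha\in(0,1)$ and $\tau\in(2,3)$. Choose $x^0$ and $H_0$, and set $k=0$.

\smallskip\noindent\textbf{Step 1.} Let $s_k=\gamma_0+\max_{i\in I_2}|\pi_i(x^k)|$, an empty maximum being $0$. Set $c_k=\max\{s_k,c_{k-1}+\gamma\}$ if $s_k>c_{k-1}$, and $c_k=c_{k-1}$ otherwise.

\smallskip\noindent\textbf{Step 2.} Solve \eqref{QP}. Stop if $d_0=0$ and $\varphi=0$.

\smallskip\noindent\textbf{Step 3.} Compute $d_2$ and set $d=d_0+d_2$.

\smallskip\noindent\textbf{Step 4.} Try $t=1$, and then $t=\frac12,\frac14,\dots$ as long as $t\ge\epsilon$, in the test
\begin{equation}\label{LS1}
\begin{aligned}
F(x+td)&\le F+\alpha t\nabla F^Td_0+\rho(1-\alpha)t\varphi^\theta,\\
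f_i(x+td)&\le\max\{0,\varphi-\alpha t(\|d_0\|^\tau+\varphi^\sigma)\}\quad(i\in I),\\
|I^-(x+td)|&\ge|I^-(x)|.
\end{aligned}
\end{equation}
At the first success, set $t_k=t$ and go to Step 7. If there is none, go to Step 5.

\smallskip\noindent\textbf{Step 5.} Compute $d_1$ and $\hat d$, and set $d=\hat d$.

\smallskip\noindent\textbf{Step 6.} Let $t_k$ be the largest $t\in\{1,\eta,\eta^2,\dots\}$ with
\begin{equation}\label{LS2}
\begin{aligned}
F(x+t\hat d)&\le F+\hat\alpha t\nabla F^T\hat d+\rho(1-\hat\alpha)t\varphi^\theta,\\
f_i(x+t\hat d)&\le\max\{0,\varphi-\hat\alpha t\beta r\}\quad(i\in I),\\
|I^-(x+t\hat d)|&\ge|I^-(x)|.
\end{aligned}
\end{equation}

\noindent\textbf{Step 7.} Set $x^{k+1}=x^k+t_kd$, choose a symmetric positive definite $H_{k+1}$, increase $k$ by one, and return to Step 1.
\end{algorithm}

Let $X$ be a compact set containing $x^0,\dots,x^k$, and let the eigenvalues of $H_k$ lie in $[a,b]$, where $a>0$. In this section a \emph{constant} is a positive number that depends only on $X,a,b$, the problem and the parameters. We write $u\lesssim v$ if $u\le Cv$ for a constant $C$.

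\begin{lemma}\label{lem:basic}
At every iteration the following hold.
\begin{itemize}
\item[(i)] $s_k\le c_k\lesssim1$.
\item[(ii)] $\nabla F^Td_0=\lambda^T\bar f-d_0^THd_0\le-a\|d_0\|^2$, and $\|d_0\|\lesssim1$.
\item[(iii)] $|\bar f_i|^2\lesssim Q_i\lesssim|\bar f_i|\lesssim|\ell_i|+\|d_0\|$ for all $i\in I$.
\item[(iv)] $\Gamma$ is nonsingular, and $\Gamma\binom vh=\binom0w$ implies $\|v\|+\|h\|\lesssim\|w\|$.
\item[(v)] $\|\mu-\pi\|\lesssim\|d_0\|+\|d_0\|^p\|\mu\|$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Step 1 gives $c_k\ge s_k$. By Lemma \ref{lem:li}, $s_0,\dots,s_k$ are bounded by a constant $\bar s$. The parameter is raised only from values below $\bar s$, so $c_k\le\max\{c_{-1},\bar s+\gamma\}$.

(ii) Multiply the first equation of \eqref{KKT} by $d_0$ and use $\lambda^T\ell=0$ and $\lambda^T\bar f\le0$. It follows that $a\|d_0\|\le\|\nabla F\|\lesssim1$.

(iii) This follows from the definition of $Q_i$ and from $|\bar f_i|=|\ell_i-g_i^Td_0|\lesssim|\ell_i|+\|d_0\|\lesssim1$.

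(iv) The system is equivalent to $v=-H^{-1}Nh$ and $Sh=-w$, where $S=N^TH^{-1}N+Q$. By (iii) and Lemma \ref{lem:li} with $\omega=2$, we have $\|y\|^2\lesssim y^TSy$ for all $y$. Hence $S$ is invertible and $\|S^{-1}\|\lesssim1$.

(v) By \eqref{KKT}, $g_0+N\mu=-Hd_0$. Therefore
\[
(N^TN+D)(\mu-\pi)=D\mu-N^THd_0 .
\]
If $(D\mu)_i\neq0$, then $i\in I_1$ and $\lambda_i\ne0$, so $\ell_i=0$ and $D_{ii}=|g_i^Td_0|^p$. Now apply Lemma \ref{lem:li} with $\omega=p$.
\end{proof}

To analyze Step 6, put
\[
q=\|d_0\|^2+\varphi^\sigma,\qquad
R(t)=\max_{\psi\in\{F,f_1,\dots,f_m\}}\big|\psi(x+t\hat d)-\psi(x)-t\nabla\psi(x)^T\hat d\,\big| .
\]

\begin{lemma}\label{lem:ls}
We have $\|\hat d\|^2\lesssim q\lesssim\beta r$. There is a constant $\delta\le1$ such that \eqref{LS2} holds whenever
\[
0<t\le\delta\quad\text{and}\quad R(t)\le\delta tq .
\]
\end{lemma}

\begin{proof}
Since $d_0$ and $\varphi$ are bounded and $\theta<\sigma$, we have $r^2\lesssim q\lesssim r$ and $q\lesssim\|d_0\|^2+\varphi^\theta$. Lemma \ref{lem:basic}(iv) gives $\|d_1\|+\|h_1\|\lesssim r$, so $\|\hat d\|^2\lesssim r^2\lesssim q$. Condition \eqref{beta} reads
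\[
\beta\,\nabla F^T(d_1-d_0)\le\varphi^\theta-(1-\theta)\nabla F^Td_0 .
\]
The left side is $\lesssim\beta r$, and the right side is $\gtrsim q$ by Lemma \ref{lem:basic}(ii). The largest admissible $\beta$ either equals $1$ or gives equality. In both cases $q\lesssim\beta r$.

For every $i\in I$, \eqref{KKT} and \eqref{SLE} give $g_i^Td_0\le|\bar f_i|$ and $g_i^Td_1=Q_ih_{1,i}-r$. By Lemma \ref{lem:basic}(iii), $g_i^T\hat d\le C|\bar f_i|-\beta r$ for a constant $C$. So for $t\le1/C$,
\[
f_i(x+t\hat d)\le(f_i-\bar f_i)-t\beta r+R(t).
\]
The term $f_i-\bar f_i$ is at most $\varphi$, and it is zero for $i\in I^-(x)$. Hence the last two conditions of \eqref{LS2} hold if $R(t)\le(1-\hat\alpha)t\beta r$. The first condition holds if $R(t)\le(1-\hat\alpha)t(\rho\varphi^\theta-\nabla F^T\hat d)$. Both bounds are $\gtrsim tq$, because $\beta r\gtrsim q$ and, by \eqref{beta},
\[
\rho\varphi^\theta-\nabla F^T\hat d\ge(\rho-1)\varphi^\theta+\theta a\|d_0\|^2\gtrsim q.\qedhere
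\]
\end{proof}

If the algorithm does not stop at Step 2, then $q>0$. Since $R(t)=o(t)$, Step 6 ends after finitely many trials. Thus Algorithm \ref{alg} is well defined.

\section{Global convergence}\label{s3}

The next assumption makes the constants of Section \ref{s2} independent of $k$.

\begin{assumption}\label{A2}
The iterates $x^k$ lie in a bounded set, and the eigenvalues of all $H_k$ lie in a fixed interval $[a,b]$ with $a>0$.
\end{assumption}

Suppose that the run is infinite. The parameter $c_k$ is bounded, and each change raises it by at least $\gamma$. Hence $c_k$ equals a fixed number $c$ for all large $k$.

Put $\Delta_k=t_k(\|d_0^k\|^\tau+\varphi_k^\sigma)$. Whichever line search is used, there is a constant $\nu$ such that
\begin{align}
\varphi_{k+1}&\le\max\{0,\varphi_k-\nu\Delta_k\},\label{dec1}\\
F_{c_k}(x^{k+1})&\le F_{c_k}(x^k)-\nu\Delta_k\qquad\text{if }\varphi_k=0.\label{dec2}
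\end{align}
Indeed, $\|d_0\|^\tau\lesssim\|d_0\|^2$. So \eqref{dec1} follows from the second lines of \eqref{LS1} and \eqref{LS2} together with $q\lesssim\beta r$. Inequality \eqref{dec2} follows from their first lines, \eqref{beta} and Lemma \ref{lem:basic}(ii).

\begin{lemma}\label{lem:zero}
Under Assumption \ref{A2}, every infinite run satisfies
\[
d_0^k\to0,\qquad\varphi_k\to0,\qquad x^{k+1}-x^k\to0,\qquad\mu^k-\pi(x^k)\to0 .
\]
\end{lemma}

\begin{proof}
If $\varphi_k>0$ for all $k$, summing \eqref{dec1} gives $\sum\Delta_k<\infty$. Otherwise \eqref{dec1} shows that $\varphi_k=0$ from some index on, and summing \eqref{dec2} gives the same conclusion, since $F_c(x^k)$ is bounded.

Fix $\xi>0$. The gradients are uniformly continuous on bounded sets, so $R_k(t)/t\to0$ as $t\downarrow0$, uniformly in $k$. By Lemma \ref{lem:ls}, there is $\bar t\in(0,1]$ such that \eqref{LS2} holds for all $t\in(0,\bar t\,]$ whenever $q_k\ge\xi$. For these $k$ we have $t_k\ge\min\{\epsilon,\eta\bar t\}$, so $\Delta_k$ is bounded away from zero. Hence there are only finitely many such $k$. This proves $q_k\to0$, which gives the first two limits.

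Next, $\hat d^k\to0$ by Lemma \ref{lem:ls} and $d_2^k\to0$ by Lemma \ref{lem:basic}(iv), which gives the third limit. For the fourth, insert $\|\mu\|\le\|\mu-\pi\|+\|\pi\|$ in Lemma \ref{lem:basic}(v) and recall that $\pi(x^k)$ is bounded.
\end{proof}

\begin{theorem}\label{th:global}
Let Assumptions \ref{A1} and \ref{A2} hold. If Algorithm \ref{alg} stops, its last iterate is a KKT point of \eqref{P}. Otherwise every accumulation point $x^*$ of $\{x^k\}$ is a KKT point of \eqref{P}. Along every subsequence converging to $x^*$,
\[
\mu^k\to\mu^*:=\pi(x^*),\qquad\lambda^k\to\lambda^*:=\mu^*+c\chi .
\]
Moreover, $(x^*,\mu^*)$ is a KKT pair of \eqref{P}, $(x^*,\lambda^*)$ is a KKT pair of \eqref{Pc}, and $\lambda_i^*\ge\gamma_0$ for $i\in I_2$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:zero}, $x^*\in\Omega^+$, so $\pi$ and $\bar f$ are continuous at $x^*$. The same lemma then gives the limits of the multipliers. In the limit, \eqref{KKT} becomes
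\[
\nabla F_c(x^*)+N(x^*)\lambda^*=0,\qquad f(x^*)\le0,\qquad\lambda^*\ge0,\qquad\lambda_i^*f_i(x^*)=0\quad(i\in I).
\]
These are the KKT conditions of \eqref{Pc}. For $i\in I_2$, the inequality $c_k\ge s_k$ gives $\lambda_i^*=\pi_i(x^*)+c\ge\gamma_0$, and so $f_i(x^*)=0$. Since $\nabla F_c+N\lambda^*=g_0+N\mu^*$, the pair $(x^*,\mu^*)$ satisfies the KKT conditions of \eqref{P}.

If the algorithm stops at $x^k$, then $\mu^k=\pi(x^k)$ by Lemma \ref{lem:basic}(v). The same argument applies with $x^*=x^k$ and $c=c_k$, without taking limits.
\end{proof}

\section{Rate of convergence}\label{s4}

From now on the run is infinite and $x^*$ is one of its accumulation points. By Assumption \ref{A1}, the vector $\mu^*$ of Theorem \ref{th:global} is the only KKT multiplier at $x^*$. Put
\begin{gather*}
W=\nabla^2f_0(x^*)+\sum_{i\in I}\mu_i^*\nabla^2f_i(x^*)=\nabla_{xx}^2L_c(x^*,\lambda^*),\\
I_*^+=\{i\in I_1:\mu_i^*>0\}\cup I_2=\{i\in I:\lambda_i^*>0\}.
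\end{gather*}

\begin{assumption}\label{A3}
(i) The functions $f_0,\dots,f_m$ are of class $C^2$.

(ii) $v^TWv>0$ for every $v\ne0$ such that $g_i(x^*)^Tv=0$ for all $i\in I_*^+$.
\end{assumption}

Part (i) alone removes $\varphi$ from the analysis.

\begin{theorem}\label{th:feas}
Under Assumptions \ref{A1}, \ref{A2} and \ref{A3}(i), $x^k\in\Omega^+$ for all large $k$.
\end{theorem}

\begin{proof}
For $t\le1$ we now have $R_k(t)\lesssim t^2\|\hat d^k\|^2\lesssim t^2q_k$. By Lemma \ref{lem:ls}, \eqref{LS2} holds for all $t$ below a constant, so $t_{\min}:=\inf_kt_k>0$. By \eqref{dec1},
\[
\varphi_{k+1}\le\max\{0,\varphi_k-\nu t_{\min}\varphi_k^\sigma\}.
\]
Since $\varphi_k\to0$ and $\sigma<1$, the right side is zero for large $k$.
\end{proof}

We consider below only indices $k$ so large that $c_k=c$, $\varphi_k=0$ and $\bar f(x^k)=f(x^k)$. Write $e^k=x^k-x^*$.

\begin{lemma}\label{lem:key}
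Let Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold. There is $M>0$ with the following property. For every $\xi>0$ there is $\zeta>0$ such that
\[
\|e^k+d_0^k\|\le M\|(W-H_k)d_0^k\|+\xi\|e^k\|\qquad\text{whenever }k\ge1/\zeta\text{ and }\|e^k\|\le\zeta .
\]
\end{lemma}

\begin{proof}
Let $P(v)=\sum_{i\in I_*^+}(g_i(x^*)^Tv)^2$. The open sets $\{v:v^TWv+MP(v)>1/M\}$ increase with $M$, and they cover the unit sphere by Assumption \ref{A3}(ii). So one of them contains the sphere, and for this $M$,
\begin{equation}\label{fins}
\|v\|^2\le Mv^TWv+M^2P(v)\qquad(v\in\mathbb R^n).
\end{equation}

In the rest of the proof, $o(\cdot)$ refers to the limit $\|e^k\|+1/k\to0$. Put $z=e+d_0$ and $u=(W-H)d_0$. In this limit $z\to0$ and $\lambda\to\lambda^*$, by Lemma \ref{lem:zero} and the continuity of $\pi$ at $x^*$. We have $\nabla_xL_c(x,\lambda)=-Hd_0$ and $\nabla_xL_c(x,\lambda^*)=We+o(\|e\|)$. Subtracting these, and expanding $f(x^*)$ about $x$, we get
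\begin{equation}\label{lin}
Wz+N(\lambda-\lambda^*)=u+o(\|e\|),\qquad N^Tz=\ell-f(x^*)+O(\|e\|^2).
\end{equation}
Complementarity gives
\[
(\lambda-\lambda^*)^T(\ell-f(x^*))=-\lambda^Tf(x^*)-(\lambda^*)^T\ell\ge0,
\]
so $z^TN(\lambda-\lambda^*)\ge-o(\|e\|^2)$. Multiplying the first equation of \eqref{lin} by $z$ therefore yields
\[
z^TWz\le\|z\|\big(\|u\|+o(\|e\|)\big)+o(\|e\|^2).
\]
For $i\in I_*^+$ we eventually have $\lambda_i>0$, and hence $\ell_i=0=f_i(x^*)$. The second equation of \eqref{lin} gives $g_i(x^*)^Tz=O(\|e\|^2+\|e\|\|z\|)=o(\|e\|)$. Thus $P(z)=o(\|e\|^2)$, and \eqref{fins} becomes
\[
\|z\|^2\le\|z\|\big(M\|u\|+o(\|e\|)\big)+o(\|e\|^2).
\]
For nonnegative numbers, $y^2\le yB+E$ implies $y\le B+\sqrt E$. Hence $\|z\|\le M\|u\|+o(\|e\|)$.
\end{proof}

\begin{theorem}\label{th:strong}
Under Assumptions \ref{A1}, \ref{A2} and \ref{A3}, $x^k\to x^*$, $\lambda^k\to\lambda^*$ and $\mu^k\to\mu^*$.
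\end{theorem}

\begin{proof}
Take $\xi=\frac12$ in Lemma \ref{lem:key}. As $H_k$ is bounded, there is $C$ such that $\|e^k\|\le C\|d_0^k\|$ whenever $k\ge1/\zeta$ and $\|e^k\|\le\zeta$. For large $k$, Lemma \ref{lem:zero} then shows that $\|e^k\|\le\zeta$ implies
\[
\|e^{k+1}\|\le C\|d_0^k\|+\|x^{k+1}-x^k\|\le\zeta .
\]
Since $\|e^k\|\le\zeta$ holds infinitely often, it holds for all large $k$. Hence $\|e^k\|\le C\|d_0^k\|\to0$. The multipliers converge by Theorem \ref{th:global}.
\end{proof}

The unit step and the rate require a condition of Dennis--Mor\'e type.

\begin{assumption}\label{A4}
$\|(W-H_k)d_0^k\|=o(\|d_0^k\|)$ as $k\to\infty$.
\end{assumption}

They also require $\alpha<\frac12$. The parameter list in \cite{GBJ} allows $\alpha\in(0,1)$, but the proof of the unit step there takes $\alpha\in(0,\frac12)$. Section \ref{s5} shows that the next two theorems fail without this restriction.

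\begin{theorem}\label{th:unit}
Let Assumptions \ref{A1}, \ref{A2}, \ref{A3} and \ref{A4} hold, and let $\alpha<\frac12$. Then $t=1$ satisfies \eqref{LS1} for all large $k$.
\end{theorem}

\begin{proof}
Since $\varphi=0$, Lemma \ref{lem:basic}(iv) gives $\|d_2\|+\|h_2\|\lesssim\|d_0\|^2$. Moreover, the second system in \eqref{SLE} says that
\[
f_i(x+d_0)+g_i^Td_2=\ell_i-\|d_0\|^\tau+Q_ih_{2,i}\qquad(i\in I).
\]
With $d=d_0+d_2$, the left side is $f_i(x+d)+O(\|d_0\|^3)$. By Lemma \ref{lem:basic}(iii),
\begin{equation}\label{con}
f_i(x+d)=-|\ell_i|-\|d_0\|^\tau+O\big(|\ell_i|\|d_0\|^2+\|d_0\|^3\big)\qquad(i\in I).
\end{equation}
As $\tau<3$, the right side is nonpositive for large $k$. This proves the last two conditions of \eqref{LS1}.

Since $\lambda_i\ell_i=0$ and $\tau>2$, \eqref{con} also gives $\lambda^Tf(x+d)=o(\|d_0\|^2)$. The function $L_c(\cdot,\lambda)$ has gradient $-Hd_0$ at $x$ and Hessian $W+o(1)$ between $x$ and $x+d$. Therefore
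\begin{align*}
F(x+d)-F&=L_c(x+d,\lambda)-L_c(x,\lambda)+\lambda^Tf+o(\|d_0\|^2)\\
&=-d_0^THd_0+\tfrac12d_0^TWd_0+\lambda^Tf+o(\|d_0\|^2)\\
&=\tfrac12\nabla F^Td_0+\tfrac12\lambda^Tf+o(\|d_0\|^2).
\end{align*}
The last line uses Assumption \ref{A4} and Lemma \ref{lem:basic}(ii). Now $\lambda^Tf\le0$ and $(\frac12-\alpha)\nabla F^Td_0\le-(\frac12-\alpha)a\|d_0\|^2$. Hence $F(x+d)-F\le\alpha\nabla F^Td_0$ for large $k$.
\end{proof}

\begin{theorem}\label{th:rate}
Under the hypotheses of Theorem \ref{th:unit}, $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$.
\end{theorem}

\begin{proof}
Theorem \ref{th:strong}, Lemma \ref{lem:key} and Assumption \ref{A4} give $\|e^k+d_0^k\|=o(\|d_0^k\|)+o(\|e^k\|)$. Since $\|d_0^k\|\le\|e^k+d_0^k\|+\|e^k\|$, it follows that $d_0^k=O(\|e^k\|)$ and $e^k+d_0^k=o(\|e^k\|)$. By Theorem \ref{th:unit}, for large $k$,
\[
e^{k+1}=(e^k+d_0^k)+d_2^k=o(\|e^k\|)+O(\|d_0^k\|^2)=o(\|e^k\|).\qedhere
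\]
\end{proof}

\begin{remark}\label{rem}
Assumption \ref{A3}(ii) can be weakened to the ordinary second-order sufficient condition. That condition asks for $v^TWv>0$ only when, in addition, $g_i(x^*)^Tv\le0$ for all $i$ with $f_i(x^*)=0$. For these $i$, add the terms $\max\{0,g_i(x^*)^Tv\}^2$ to $P(v)$. Then \eqref{fins} holds as before, and \eqref{lin} with $\ell_i\le0$ still gives $P(z)=o(\|e\|^2)$. Nothing else changes.
\end{remark}

\section{An example on the line search parameter}\label{s5}

Let $\alpha\in[\frac12,1)$, and let the other parameters be arbitrary. Take $n=m=1$, $I_2=\emptyset$, $f_0(x)=x^2/2$, $f_1\equiv-1$ and $x^0=1$. Put $\bar u=\max\{\frac12,\theta\}$ and choose $\bar u<H_0<H_1<\cdots$ with $H_k\to1$.

At any $x\ne0$ we have $d_0=-x/H$, $d_1=d_2=0$ and $\hat d=\theta d_0$. For $t=1$, the first condition of \eqref{LS1} is equivalent to $1\le2(1-\alpha)H$, which is false. Hence $x^{k+1}=(1-u_k/H_k)x^k$ with $0<u_k\le\bar u$, and
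\[
0<1-\bar u/H_0\le x^{k+1}/x^k<1\qquad\text{for all }k .
\]
The run is infinite and bounded, and it converges to $x^*=0$ by Theorem \ref{th:global}. All four assumptions hold, with $W=1$. Yet Step 4 never accepts $t=1$, and the convergence is not superlinear.

\section{Conclusions}\label{s6}

The convergence theory of the algorithm of \cite{GBJ} rests on three estimates: uniform linear independence (Lemma \ref{lem:li}), a line search margin of order $tq$ (Lemma \ref{lem:ls}), and a comparison of the subproblem with the KKT system at $x^*$ (Lemma \ref{lem:key}). They give all five theorems of \cite{GBJ}, the unit step and the rate being valid exactly for $\alpha<\frac12$. They also show that entry into $\Omega^+$ after finitely many steps needs neither a second-order sufficient condition nor Assumption \ref{A4}, and that the ordinary second-order sufficient condition is enough for the rate.

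\end{document}
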